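# Many Subspaces at Once: The Bayes Error and How Well Linear Features Can Minimize It

Claude

*Autonomous unpublished manuscript*

**Abstract.** Principal angles control the error made in deciding between two noisy subspaces. This paper treats any number of subspaces, and then minimizes the error over linear feature maps. For $K$ zero-mean Gaussian classes of rank at most $d$ in white noise, we give a geometric formula for the Bayes error that is accurate to a factor $2^{O(d)}$. This factor does not depend on the number of classes, their arrangement, their spectra, their priors or the noise level. For equiprobable isotropic classes with SNR above 3 dB, a related formula is accurate to a fixed number of decibels in every dimension. The pairwise angles alone cannot achieve such accuracy. The formula leads to a randomized polynomial-time algorithm that, for any $m\ge 64(d+\ln K)$, finds $m$ linear features whose Bayes error is within a factor $2^{O(d)}$ of the best possible. We also show that approximation within $c^d$ is NP-hard for some $c>1$ and every sufficiently large $d$. The approximability of Bayes-optimal feature extraction in this range is therefore $2^{\Theta(d)}$.

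## I. Introduction

Images of a face under changing light, and tracks of points on a moving rigid body, lie close to subspaces of very small dimension. A recognition system may have to separate thousands of such subspaces, and it usually compresses the data with a linear map first. Its designer needs to know how the error depends on the geometry of the classes, and which linear map makes the error smallest.

Huang, Qiu and Calderbank [1] studied both questions for a low-rank Gaussian Mixture Model (GMM). They bounded the error between two classes in terms of principal angles, and observed that the distribution of signal energy over principal vectors also matters. They then proposed a transform, TRAIT, that enlarges the angles. Related analyses give low-noise expansions of the Bhattacharyya bound [2], limits for randomly drawn subspaces [3], and bounds for likelihood ratio tests [4].

Two gaps remain. First, the passage from two classes to many relies on the union bound, which can overstate the error by a factor polynomial in the number of classes. Second, minimizing the true error over linear maps is a nonconvex problem, studied at least since [5]. We know of no earlier polynomial-time method for this model whose error is within a factor of the optimum that depends on the rank alone.

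This paper makes three contributions.

1. We determine the Bayes error of every zero-mean rank-$d$ GMM up to a factor $2^{O(d)}$ (Theorem 1). In the isotropic case we obtain a two-sided bound with absolute constants (Theorem 2). We also show that pairwise angles do not determine the error up to any factor depending only on $d$.
2. We give a polynomial-time algorithm that minimizes the Bayes error over linear features up to a factor $2^{O(d)}$ (Theorem 3). The guarantee is multiplicative, so it remains informative when the optimal error is very small.
3. We prove that exponential dependence on $d$ is unavoidable for efficient algorithms, unless $\mathrm{NP}\subseteq\mathrm{BPP}$ (Theorem 4).

Section II sets up the geometry. Sections III and IV analyze the Maximum a Posteriori (MAP) classifier and the Nearest Subspace Classifier (NSC). Section V treats feature extraction, and Section VI concludes. Longer proofs appear in the appendices.

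On notation: $\alpha$ and $z$ denote independent standard normal vectors in $\mathbb R^d$ and $\mathbb R^n$, and $\gamma$ is the density of $\alpha$. The norm of a matrix is its operator norm. Running times count real arithmetic operations, with elementary functions, eigendecompositions and uniform and normal random numbers available.

## II. Geometric Framework

There are $K\ge2$ classes. Class $k$ has prior probability $\pi_k>0$ and distribution

$$x\sim\mathcal N(0,\;U_k\Lambda_kU_k^\top+\sigma^2I). \tag{1}$$

Here $U_k\in\mathbb R^{n\times d}$ is an orthonormal basis of a subspace $\mathcal X_k$, and $\Lambda_k$ is diagonal and nonnegative. Zero eigenvalues are allowed, so the ranks may differ. Put $B_k=\sigma^{-1}U_k\Lambda_k^{1/2}$.

For $Q\succeq0$, let $P_e(Q)$ be the MAP error when class $k$ is observed through

$$y=Q^{1/2}B_k\alpha+z. \tag{2}$$

Let $\Pi_A$ be the projector onto the row space of $A\in\mathbb R^{m\times n}$. The vectors $Ax$ and $\Pi_Ax$ determine each other, so the Bayes error of the features $Ax$ is $P_e(\Pi_A)$. The best error attainable with $m$ features is

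$$P_m^\star=\min_{A\in\mathbb R^{m\times n}}P_e(\Pi_A).$$

The singular value decomposition of $U_j^\top U_k$ yields orthonormal bases $u_1,\dots,u_d$ of $\mathcal X_j$ and $u_1',\dots,u_d'$ of $\mathcal X_k$ with $u_i^\top u_l'=\delta_{il}\cos\theta_i$. These are the principal vectors, and the $\theta_i\in[0,\pi/2]$ are the principal angles. Both depend on the pair $(j,k)$. The squared distance from the signal $U_j\alpha$ to $\mathcal X_k$ is

$$\Delta_{jk}(\alpha)=\sum_{i=1}^d\sin^2\theta_i\,(u_i^\top U_j\alpha)^2 .$$

For general spectra we use a regularized version,

$$D_{jk}^Q(\alpha)=\min_{\beta\in\mathbb R^d}\Big\{(B_j\alpha-B_k\beta)^\top Q\,(B_j\alpha-B_k\beta)+\|\beta\|^2\Big\}. \tag{3}$$

This is a nonnegative quadratic form in $\alpha$, and a minimum of affine functions of $Q$. When $Q=I$ and $\Lambda_j=\Lambda_k=I$, its eigenvalues are $\sin^2\theta_i/\sigma^2+\cos^2\theta_i/(1+\sigma^2)$.

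## III. The MAP Classifier for Many Classes

A *threshold array* is a real array $\tau$ with $\tau_{kj}=-\tau_{jk}$. For $\lambda\ge1$ define

$$\Psi_\lambda(Q,\tau)=\sum_j\pi_j\,\mathbb E\min\Big\{1,\ \sum_{k\ne j}e^{\tau_{jk}-\lambda D^Q_{jk}(\alpha)}\Big\}. \tag{4}$$

We have $\lambda D_{jk}^Q(\alpha)=D_{jk}^Q(\sqrt\lambda\,\alpha)$, and the density of $\sqrt\lambda\,\alpha$ is at least $\lambda^{-d/2}\gamma$. Hence

$$\Psi_1(Q,\tau)\le\lambda^{d/2}\,\Psi_\lambda(Q,\tau). \tag{5}$$

The natural thresholds compare the peak heights of the weighted class densities:

$$w_k=\pi_k\det(I+B_k^\top QB_k)^{-1/2},\qquad \tau^Q_{jk}=\ln(w_k/w_j).$$

**Theorem 1.** *For every model (1), every $Q\succeq0$ and every threshold array $\tau$,*

$$\frac{\Psi_1(Q,\tau^Q)}{6\cdot3^d}\ \le\ P_e(Q)\ \le\ 8^d\,\Psi_1(Q,\tau).$$

*The upper bound remains valid if the noise in (2) is replaced by centered Gaussian noise whose covariance depends on the class and is at most $I$.*

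*Proof.* See Appendix A. ∎

The lower bound rests on the following observation: a signal that is usually classified correctly forces errors on nearby signals of other classes.

**Lemma 1.** *Fix a classifier, and let $\phi_j(s)$ be the probability that it assigns $s+z$ to class $j$. If $\phi_j(s)\ge1/2$, then $e^{-\|s-s'\|^2}\le4\phi_j(s')$ for every $s'$.*

*Proof.* The likelihood ratio of $\mathcal N(s,I)$ to $\mathcal N(s',I)$ has second moment $e^{\|s-s'\|^2}$ under the latter law. By Cauchy–Schwarz, $\phi_j(s)^2\le e^{\|s-s'\|^2}\phi_j(s')$. ∎

**Remark 1.** Truncating a union bound at one before averaging is a familiar way to obtain upper bounds [6], [7]. Theorem 1 supplies a converse for each individual arrangement. It also shows that the determinants in $\tau^Q$ can be replaced by free parameters. Section V depends on this freedom.

## IV. Nearest Subspace Classifier: Constants Free of Dimension

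In this section $\Lambda_k=I$, $\pi_k=1/K$ and $Q=I$. The MAP rule is then the NSC, which selects the subspace closest to $x$.

### A. A Two-Sided Bound

For $t>0$ define

$$\mathcal E(t)=\frac1K\sum_j\mathbb E\min\Big\{1,\ \sum_{k\ne j}e^{-\Delta_{jk}(\alpha)/t}\Big\}.$$

**Theorem 2.** *For all $n,d,K$, every arrangement and every $\sigma^2\le1/2$,*

$$\tfrac16\,\mathcal E(\sigma^2/2)\ \le\ P_e\ \le\ \mathcal E(16\sigma^2).$$

*Proof.* See Appendix B. ∎

**Remark 2.** The kernel $e^{-\Delta_{jk}/8\sigma^2}$ appears in [1] as a low-noise approximation to an upper bound for two classes. Theorem 2 shows that this kernel describes the multiclass error from both sides. For $K=2$,

$$\mathcal E(t)=\prod_i(1+2\sin^2\theta_i/t)^{-1/2},$$

which recovers the product of the nonzero sines as $t\to0$. For $K$ orthogonal lines the error has order $\min\{1,\sigma\sqrt{\ln K}\}$, whereas the union bound has order $K\sigma$.

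### B. Two Arrangements with the Same Angles

Choose unit vectors $a_1,\dots,a_K\in\mathbb R^3\subset\mathbb R^4$ such that any three are independent and the sine of the angle between any two is at least $c_0/\sqrt K$. A slightly perturbed grid in $[0,1]^2\times\{1\}$, after normalization, has these properties with an absolute $c_0>0$. Consider two arrangements of planes.

*Case 1:* $\mathcal X_k$ is spanned by $a_k$ and the fourth coordinate axis.

*Case 2:* $\mathcal X_k$ is the orthogonal complement of $a_k$ in $\mathbb R^3$.

In both cases the principal angles of the pair $(j,k)$ are zero and the angle between the lines through $a_j$ and $a_k$.

**Proposition 1.** *For all sufficiently small $\sigma$, the error in Case 2 is at least $c_1\sqrt{K/\ln K}$ times the error in Case 1, where $c_1>0$ is absolute.*

*Proof.* See Appendix B. ∎

In Case 1 all competitors threaten the same signals, while in Case 2 each threatens different signals. This difference is recorded in the principal vectors.

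## V. SCOPE: Sampled Confusions for Optimizing the Probability of Error

We now minimize $P_e$. As is customary, we relax projectors of rank at most $m$ to the convex set

$$\mathcal F=\{Q:\ 0\preceq Q\preceq I,\ \operatorname{tr}Q\le m\}.$$

The truncation in (4) and the determinants in $\tau^Q$ still obstruct convexity. We therefore also relax each threshold to a probability distribution.

Let $\rho=\max_k\|B_k\|^2$, $\pi_{\min}=\min_k\pi_k$ and

$$T=\big\lceil\ln(1/\pi_{\min})+\tfrac d2\ln(1+\rho)\big\rceil .$$

Then $-T\le\ln w_k\le0$ throughout $\mathcal F$. Let $\Omega$ be the convex set of pairs $\xi=(Q,\nu)$ in which $Q\in\mathcal F$, each $\nu_{jk}$ is a probability distribution on $\{-T,\dots,T\}$, and $\nu_{kj}(t)=\nu_{jk}(-t)$. Its dimension is $p=n(n+1)/2+K(K-1)T$.

Each $Q\in\mathcal F$ has a *lift* $\xi_Q\in\Omega$, in which $\nu_{jk}$ is the point mass at

$$\hat\tau^Q_{jk}=\lfloor\ln w_k\rfloor-\lfloor\ln w_j\rfloor\le\tau^Q_{jk}+1.$$

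By Theorem 1,

$$\Psi_1(Q,\hat\tau^Q)\le6e\,3^dP_e(Q). \tag{6}$$

Conversely, given $\xi=(Q,\nu)\in\Omega$, let $\tau_{jk}$ be an integer median of $\nu_{jk}$ for $j<k$, and set $\tau_{kj}=-\tau_{jk}$. Then $\nu_{jk}([\tau_{jk},T])\ge1/2$ for every ordered pair. The *value* of $\xi$ is $\Phi(\xi)=\Psi_4(Q,\tau)$.

We divide this value among the competitors by setting

$$e_{jk}(\alpha)=\min\{1,e^{\tau_{jk}-4D^Q_{jk}(\alpha)}\},\qquad c_{jk}(\alpha)=\frac{e_{jk}(\alpha)}{\max\{1,\sum_{l\ne j}e_{jl}(\alpha)\}} .$$

The sum $\sum_{k\ne j}c_{jk}$ equals the truncated sum in $\Psi_4(Q,\tau)$. Thus $\pi_j\gamma(\alpha)c_{jk}(\alpha)/\Phi(\xi)$ is a probability density on triples $(j,k,\alpha)$. We call a triple drawn from it a *confusion* at $\xi$.

For a given confusion, let $\beta$ attain the minimum in (3), and put $v=B_j\alpha-B_k\beta$. Define the affine function

$$\ell(Q',\nu')=\nu'_{jk}([\tau_{jk},T])-\frac{v^\top Q'v+\|\beta\|^2}{4D^Q_{jk}(\alpha)+1}. \tag{7}$$

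The next lemma shows that this function usually separates $\xi$ from any much better design.

**Lemma 2.** *For every confusion at $\xi$, we have $\ell\le1$ on $\Omega$ and $\ell(\xi)\ge1/4$. Moreover, for every $Q'\in\mathcal F$,*

$$\Pr\{\ell(\xi_{Q'})>0\}\le\frac{45\cdot3^d\,P_e(Q')}{\Phi(\xi)} .$$

*Proof.* On $\Omega$ the first term of (7) is at most one and the subtracted term is nonnegative. At $\xi$ the first is at least $1/2$ and the second is at most $1/4$.

Write $\tau'=\hat\tau^{Q'}$. If $\ell(\xi_{Q'})>0$, then $\tau'_{jk}\ge\tau_{jk}$ and

$$D^{Q'}_{jk}(\alpha)\le v^\top Q'v+\|\beta\|^2<4D_{jk}^Q(\alpha)+1 .$$

Consequently $c_{jk}(\alpha)\le e\cdot e^{\tau'_{jk}-D^{Q'}_{jk}(\alpha)}$. Fix $j$ and $\alpha$, and sum $c_{jk}(\alpha)$ over those $k$ for which $\ell(\xi_{Q'})>0$. This sum is also at most one, so it is at most

$$e\min\Big\{1,\sum_{k\ne j}e^{\tau'_{jk}-D^{Q'}_{jk}(\alpha)}\Big\}.$$

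The probability in question is therefore at most $e\Psi_1(Q',\tau')/\Phi(\xi)$. Apply (6) and $6e^2<45$. ∎

**Corollary 1 (approximate convexity).** *If $\bar Q=\sum_it_iQ_i$ is a convex combination of matrices in $\mathcal F$, then*

$$P_e(\bar Q)\le180\cdot48^d\sum_it_iP_e(Q_i).$$

*Proof.* Take $\xi=\sum_it_i\xi_{Q_i}$. Every confusion satisfies $1/4\le\ell(\xi)\le\sum_it_i\mathbf 1\{\ell(\xi_{Q_i})>0\}$. Taking expectations gives $\Phi(\xi)\le180\cdot3^d\sum_it_iP_e(Q_i)$. Theorem 1 and (5) give $P_e(\bar Q)\le16^d\Phi(\xi)$. ∎

Confusions can be sampled efficiently even when errors are exponentially rare.

**Lemma 3.** *Given $\xi\in\Omega$, a confusion can be sampled exactly in expected time polynomial in $n,K,T$. The value $\Phi(\xi)$ can be estimated within a factor of two, with failure probability $\delta$, in time polynomial in $n,K,T$ and $\ln(1/\delta)$.*

*Proof.* See Appendix C. ∎

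These lemmas yield the following algorithm. Its parameters are $J=O(p^2\ln p)$ and $N=\lceil128\ln(20J)\rceil$.

---

**Algorithm 1: SCOPE for feature extraction**

**Input:** priors $\pi_k$, matrices $B_k$, number of features $m$.
**Output:** a transform $A\in\mathbb R^{m\times n}$.

1. Start the ellipsoid method [8] from a ball of radius $\operatorname{poly}(p)$ containing $\Omega$, within the affine hull of $\Omega$.
2. Repeat $J$ times, with $\xi$ the current center:
   - If $\xi\notin\Omega$, cut with a hyperplane separating $\xi$ from $\Omega$.
   - Otherwise record $\xi$ and an estimate of $\Phi(\xi)$. Draw $N$ independent confusions, and let $\bar\ell$ be the average of their functions (7). If $\bar\ell$ is constant, go to Step 3. If not, keep the half-space $\{\bar\ell\le\bar\ell(\xi)\}$.
3. Select the recorded point $(Q,\nu)$ with the smallest estimate.
4. Return $A=\Gamma Q^{1/2}$, where $\Gamma\in\mathbb R^{m\times n}$ has independent standard normal entries.

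---

**Theorem 3.** *Let $m\ge64(d+\ln K)$. Algorithm 1 runs in expected time polynomial in $n$, $m$, $K$, $\ln(1+\rho)$ and $\ln(1/\pi_{\min})$. With probability at least $3/4$, its output satisfies*

$$P_e(\Pi_A)\ \le\ 2880\cdot220^d\;P_m^\star .$$

*Proof.* See Appendix C. ∎

**Remark 3.** The comparison uses the same number of features and the same noise level on both sides. For smaller $m$, the same bound is attained with $\lceil64(d+\ln K)\rceil$ features. The constants are far too large to predict practical performance, and we have not optimized them. In a regime where the error scales as $\sigma^d$, a factor $C^d$ corresponds to a fixed number of decibels.

### A. Related Methods

TRAIT [1] and the Low-Rank Transform [9] optimize geometric criteria that encourage large angles. Other methods apply local search to the union Bhattacharyya bound [10] or to mutual information [11]. None of these comes with an approximation ratio for the Bayes error. The designs in [2] control the low-noise exponent of an upper bound. The method of [12] is Bayes optimal for one feature when the classes share a covariance.

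Semidefinite relaxations of projectors have been used for margin criteria [13] and for multiple variance criteria [14]. Gaussian rank reduction is standard [15]. The strategy of either rounding the current point or cutting it off goes back to [16], and our sampler adapts the Karp–Luby method for unions [17]. The new ingredients are the converse in Theorem 1 and the separation in Lemma 2, which tie these tools to the Bayes error itself.

### B. The Limit of Efficient Design

**Theorem 4.** *There are absolute constants $c>1$ and $d_0$ with the following property. For each fixed $d\ge d_0$ there is $\varepsilon_d>0$ such that it is NP-hard to distinguish*

$$P_m^\star\le\varepsilon_d\qquad\text{from}\qquad P_m^\star\ge c^d\varepsilon_d .$$

*This holds even with equal priors, $\sigma=1$, integer covariance matrices of polynomial magnitude, and $m\ge64(d+\ln K)$.*

*Proof.* See Appendix D. ∎

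For fixed $d$, the error of a proposed transform can be estimated by simulation to within $\varepsilon_d/10$. A randomized polynomial-time algorithm with ratio $c^d/2$ would therefore imply $\mathrm{NP}\subseteq\mathrm{BPP}$. Thus only the constants in Theorem 3 are open to improvement.

### C. Robustness to Model Mismatch

Measured covariances have decaying spectra and are seldom of exactly low rank. Theorems 1 and 3 extend to them, with an effective dimension in place of the rank.

**Corollary 2.** *Let class $k$ be $\mathcal N(0,S_k+\sigma^2I)$, where $S_k\succeq0$ is arbitrary with eigenvalues $\lambda_{k,i}$. Suppose that the integer $d$ satisfies*

$$\sum_i\min\{1,\lambda_{k,i}/\sigma^2\}\le d\quad\text{for all }k.$$

*Let $\tilde P_e$ be the error in this model, and $P_e$ the error after all eigenvalues below $\sigma^2$ are deleted. Then, for every projector $\Pi$,*

$$e^{-d/2}P_e(\Pi)\le\tilde P_e(\Pi)\le6\cdot34^d\,P_e(\Pi).$$

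*Hence, for $m\ge64(d+\ln K)$, Algorithm 1 applied to the truncated model is a $2^{O(d)}$-approximation for the full model.*

*Proof.* At most $d$ eigenvalues are retained in each class. The deleted part, divided by $\sigma^2$, is a matrix $R_k\preceq I$ with $\operatorname{tr}R_k\le d$. It changes the noise covariance in (2) to $I+\Pi R_k\Pi$.

For $\Sigma\succeq I$ and $R\succeq0$, the density of $\mathcal N(0,\Sigma+R)$ is everywhere at least $e^{-\operatorname{tr}R/2}$ times that of $\mathcal N(0,\Sigma)$. This gives the first inequality.

For the second, divide the observation by $\sqrt2$, so that the noise covariance is at most $I$. Theorem 1, (5) and $2D^{\Pi/2}_{jk}\ge D^\Pi_{jk}$ give

$$\tilde P_e(\Pi)\le8^d\Psi_1(\Pi/2,\tau^\Pi)\le8^d2^{d/2}\Psi_1(\Pi,\tau^\Pi)\le6\cdot34^dP_e(\Pi).\qquad∎$$

## VI. Conclusion

With many subspaces, the Bayes error is governed by the distances from each signal to all competing classes, combined in a sum that is truncated before it is averaged. Pairwise angles omit information that this formula retains. The formula makes the Bayes error approximately convex in the feature projector. It leads to an efficient design whose approximation ratio, $2^{O(d)}$, has the best possible form.

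We have assumed known covariances and zero means. Two questions left open are the best base of the exponential, and whether the same ratio is attainable with exactly $m$ features when $m$ is much smaller than $\ln K$.

## Appendix A: Proof for the MAP Classifier

**Proof of Theorem 1.** Replacing $B_k$ by $Q^{1/2}B_k$, we may assume $Q=I$. Let

$$q_k(y)=\min_\beta\{\|y-B_k\beta\|^2+\|\beta\|^2\}=y^\top(I+B_kB_k^\top)^{-1}y,$$

so that $D_{jk}(\alpha)=q_k(B_j\alpha)$ and $q_k(y)\le\|y\|^2$.

*1) Upper bound.* Say that $j$ beats $k$ if $q_k(y)-q_j(y)>8\tau_{jk}$. By antisymmetry, two classes cannot beat each other. Output the class that beats all others if there is one, and an arbitrary class otherwise.

Suppose $y=B_j\alpha+z$, and fix $k\ne j$. Let $W$ be the span of the columns of $B_j$ and $B_k$, so that $\dim W\le2d$. The difference $q_k(y)-q_j(y)$ depends only on the projection $y_W=B_j\alpha+z_W$. We have

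$$q_j(y_W)\le\|z_W\|^2+\|\alpha\|^2,\qquad D_{jk}(\alpha)\le2q_k(y_W)+2\|z_W\|^2 .$$

If $j$ fails to beat $k$, it follows that

$$\|z_W\|^2\ge\tfrac14D_{jk}(\alpha)-\tfrac12\|\alpha\|^2-4\tau_{jk}.$$

Centered Gaussian noise with covariance at most $I$ satisfies $\mathbb Ee^{\|z_W\|^2/4}\le2^d$. By Markov's inequality and the union bound,

$$\Pr\{\text{error}\mid j,\alpha\}\le2^de^{\|\alpha\|^2/8}\min\Big\{1,\sum_{k\ne j}e^{\tau_{jk}-D_{jk}(\alpha/4)}\Big\}.$$

Substitute $\alpha=4a$. Then

$$e^{\|\alpha\|^2/8}\gamma(\alpha)\,d\alpha=4^d(2\pi)^{-d/2}e^{-6\|a\|^2}da\le4^d\gamma(a)\,da .$$

Integrating and averaging over $j$ gives $P_e\le8^d\Psi_1(Q,\tau)$.

*2) Lower bound.* Let $\mu_k$ be $\pi_k$ times the law of $B_k\alpha$. Completing the square gives, for every $s$,

$$\int e^{-\frac12\|s-s'\|^2}\mu_k(ds')=w_ke^{-q_k(s)/2}\le w_k. \tag{8}$$

The same calculation, with $\gamma(\beta)\ge(2\pi)^{-d/2}e^{-\frac32\|\beta\|^2}$, gives

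$$\int e^{-\frac32\|s-s'\|^2}\mu_k(ds')\ge3^{-d/2}w_ke^{-\frac32q_k(s)}. \tag{9}$$

Let $\phi_j$ be as in Lemma 1 for the MAP classifier, and put $G_j=\{s:\phi_j(s)\ge1/2\}$. Then

$$P_e=\sum_k\sum_{j\ne k}\int\phi_j\,d\mu_k,\qquad\sum_j\mu_j(G_j^c)\le2P_e. \tag{10}$$

Apply (9), then Lemma 1, then (8):

$$\begin{aligned}
\int_{G_j}\frac{w_k}{w_j}e^{-\frac32q_k(s)}\mu_j(ds)
&\le\frac{3^{d/2}}{w_j}\int\!\!\int_{G_j}e^{-\frac32\|s-s'\|^2}\mu_j(ds)\,\mu_k(ds')\\
&\le\frac{4\cdot3^{d/2}}{w_j}\int\phi_j(s')\int e^{-\frac12\|s-s'\|^2}\mu_j(ds)\,\mu_k(ds')\\
&\le4\cdot3^{d/2}\int\phi_j\,d\mu_k .
\end{aligned}$$

In $\Psi_{3/2}(Q,\tau^Q)$, bound the minimum by one outside $G_j$ and by the sum inside $G_j$. With (10), this yields

$$\Psi_{3/2}(Q,\tau^Q)\le(2+4\cdot3^{d/2})P_e.$$

By (5), $\Psi_1(Q,\tau^Q)\le6(9/2)^{d/2}P_e\le6\cdot3^dP_e$. ∎

## Appendix B: Analysis of the NSC

**Proof of Theorem 2.**

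*1) Upper bound.* Let the true class be $j$. Fix $k\ne j$ and put $\alpha_i=u_i^\top U_j\alpha$. As in [1], write

$$\|U_j^\top x\|^2-\|U_k^\top x\|^2=\sum_iX_iY_i,\qquad X_i=(u_i+u_i')^\top x,\quad Y_i=(u_i-u_i')^\top x .$$

Given $\alpha$, these $2d$ variables are independent and normal. Their means are $(1\pm\cos\theta_i)\alpha_i$ and their variances are $2\sigma^2(1\pm\cos\theta_i)$.

For independent normal variables with means $m_X,m_Y$ and variances $v_X,v_Y$, and for $b=1-t^2v_Xv_Y>0$, Gaussian integration gives

$$\mathbb Ee^{-tXY}=b^{-1/2}\exp\frac{-tm_Xm_Y+\frac12t^2(m_X^2v_Y+m_Y^2v_X)}{b}.$$

Take $t=1/(4\sigma^2)$. With $b_i=1-\frac14\sin^2\theta_i$ and $h_i=\sin^2\theta_i/(8\sigma^2b_i)$, we obtain

$$\mathbb E[e^{-tX_iY_i}\mid\alpha]=b_i^{-1/2}e^{-h_i\alpha_i^2}.$$

To remove the prefactor, write $\alpha=\sqrt{1-\sigma^2}\,a+\sigma a'$ with $a,a'$ independent and standard normal. Given $a$, the $\alpha_i$ are independent with variance $\sigma^2$ and means $\bar\alpha_i=\sqrt{1-\sigma^2}\,u_i^\top U_ja$. Since $1+2h_i\sigma^2=1/b_i$,

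$$\mathbb E[b_i^{-1/2}e^{-h_i\alpha_i^2}\mid a]=e^{-b_ih_i\bar\alpha_i^2}=e^{-\sin^2\theta_i\,\bar\alpha_i^2/8\sigma^2}.$$

By Markov's inequality, the probability given $a$ that $\mathcal X_k$ is at least as close to $x$ as $\mathcal X_j$ is at most

$$e^{-(1-\sigma^2)\Delta_{jk}(a)/8\sigma^2}\le e^{-\Delta_{jk}(a)/16\sigma^2}.$$

Sum over $k$, truncate at one, and average over $a$ and $j$.

*2) Lower bound.* Use $\mu_j$, $\phi_j$ and $G_j$ from Appendix A. Let $R_{jk}:\mathcal X_j\to\mathcal X_k$ be the isometry taking $u_i$ to $u_i'$. It carries $\mu_j$ to $\mu_k$. For $s=U_j\alpha/\sigma$,

$$\|s-R_{jk}s\|^2=\sigma^{-2}\sum_i2(1-\cos\theta_i)\alpha_i^2\le2\Delta_{jk}(\alpha)/\sigma^2 .$$

If $s\in G_j$, Lemma 1 gives $e^{-2\Delta_{jk}(\alpha)/\sigma^2}\le4\phi_j(R_{jk}s)$. Therefore, by (10),

$$\mathcal E(\sigma^2/2)\le\sum_j\mu_j(G_j^c)+4\sum_j\sum_{k\ne j}\int\phi_j\,d\mu_k\le6P_e.\qquad∎$$

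**Proof of Proposition 1.** In Case 1, let $g$ be the component of the signal along $a_j$. Then $\Delta_{jk}\ge c_0^2g^2/K$ for every $k\ne j$. Hence

$$\mathcal E(t)\le\int_{\mathbb R}\min\{1,Ke^{-c_0^2g^2/(Kt)}\}\,dg=O(\sqrt{tK\ln K}).$$

In Case 2, the $K-1$ lines $\mathcal X_j\cap\mathcal X_k$ are distinct. The integrand of $\mathcal E(t)$ is at least $1/e$ within distance $\sqrt t$ of any of them. Each such strip in $\mathcal X_j$ has Gaussian measure $(1+o(1))\sqrt{2t/\pi}$, and any two overlap in measure $O(t)$ as $t\to0$. Thus

$$\mathcal E(t)\ge(1-o(1))\,e^{-1}(K-1)\sqrt{2t/\pi}.$$

Theorem 2 converts these estimates into the claim. ∎

## Appendix C: Analysis of SCOPE

**Proof of Lemma 3.** Fix a pair $(j,k)$, and write $\tau=\tau_{jk}$ and $X=4D^Q_{jk}(\alpha)=\alpha^\top M\alpha$. Here $0\preceq M\preceq4\rho I$. Define

$$g(t)=\mathbb E\min\{1,e^{t-X}\},\qquad Z(\eta)=\mathbb Ee^{\eta(\tau-X)}=e^{\eta\tau}\det(I+2\eta M)^{-1/2}.$$

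We first show that

$$\min_{0\le\eta\le1}Z(\eta)\le4(d+1)\,g(\tau). \tag{11}$$

The function $\gamma(\alpha)\min\{1,e^{t-X}\}$ is jointly log-concave in $(t,\alpha)$. Marginals of log-concave functions are log-concave [18], so $\ln g$ is concave. It is also nondecreasing and 1-Lipschitz. Hence there is $\eta\in[0,1]$ with $g(t)\le g(\tau)e^{\eta(t-\tau)}$ for all $t$.

If $\eta=0$, then $g(\tau)=1=Z(0)$. Otherwise,

$$\begin{aligned}
\frac{d+1}\eta\,g(\tau)&\ge\int_0^{(d+1)/\eta}e^{\eta(\tau-t)}g(t)\,dt\\
&\ge\mathbb E\Big[\mathbf 1\{\eta X\le d\}\int_X^{X+1/\eta}e^{\eta(\tau-t)}dt\Big]\\
&=\frac{1-e^{-1}}\eta\,\mathbb E\big[\mathbf 1\{\eta X\le d\}\,e^{\eta(\tau-X)}\big].
\end{aligned}$$

Under the tilted law $\mathcal N(0,(I+2\eta M)^{-1})$, the mean of $\eta X$ is at most $d/2$. By Markov's inequality the last expectation is at least $Z(\eta)/2$. This proves (11).

The function $\ln Z$ is convex and $(T+4d\rho)$-Lipschitz on $[0,1]$. Bisection therefore finds, in polynomial time, a point $\eta_{jk}$ with

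$$Z_{jk}:=Z(\eta_{jk})\le8(d+1)\,\mathbb Ee_{jk}(\alpha).$$

Let $S=\sum_{j\ne k}\pi_jZ_{jk}$. Propose $(j,k)$ with probability $\pi_jZ_{jk}/S$, and draw $\alpha$ from the corresponding tilted law. Accept with probability $c_{jk}(\alpha)e^{-\eta_{jk}(\tau-X)}$. This is at most one because $\min\{1,e^u\}\le e^{\eta u}$ for $\eta\in[0,1]$.

An accepted triple has exactly the law of a confusion. The acceptance probability is $\Phi(\xi)/S$, which is at least $1/(8K(d+1))$ because $c_{jk}\ge e_{jk}/K$. The acceptance frequency over $O(Kd\ln(2/\delta))$ proposals gives the required estimate of $\Phi(\xi)$. ∎

**Proof of Theorem 3.**

*1) The search.* Let $\xi^\star$ be the lift of an optimal projector, and put

$$\Omega^\star=\tfrac{15}{16}\xi^\star+\tfrac1{16}\Omega\subset\Omega .$$

Call $\xi\in\Omega$ *good* if $\Phi(\xi)\le720\cdot3^dP_m^\star$.

Suppose that the current center $\xi\in\Omega$ is not good. By Lemma 2, a confusion has $\ell(\xi^\star)>0$ with probability at most $1/16$. By Hoeffding's inequality, at most $N/8$ of the sampled confusions have this property, except with probability $e^{-N/128}\le1/(20J)$. In that case $\bar\ell(\xi^\star)\le1/8$. Since $\bar\ell\le1$ on $\Omega$,

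$$\bar\ell\le\tfrac18+\tfrac1{16}<\tfrac14\le\bar\ell(\xi)\qquad\text{on }\Omega^\star .$$

Thus $\bar\ell$ is not constant, and the cut retains $\Omega^\star$. Cuts made at centers outside $\Omega$ also retain $\Omega^\star$.

Each central cut multiplies the volume of the ellipsoid by at most $e^{-1/(2p+2)}$ [8]. The set $\Omega$ is a product of $\mathcal F$ and simplices, and contains a ball of radius $1/\operatorname{poly}(p)$ in its affine hull. Also $\operatorname{vol}\Omega^\star=16^{-p}\operatorname{vol}\Omega$. For a suitable $J=O(p^2\ln p)$, it is therefore impossible for $J$ cuts all to retain $\Omega^\star$.

It follows that a good center is recorded with probability at least $0.95$. Take $\delta=1/(20J)$ in Lemma 3. With probability at least $0.9$, the selected point $\xi=(Q,\nu)$ then satisfies

$$\Phi(\xi)\le2880\cdot3^dP_m^\star. \tag{12}$$

*2) The rounding.* We use two standard Gaussian matrix estimates (see [19], [20]). For $Q\preceq I$, and for a fixed subspace $V$ of dimension $r$, each of the following fails with probability at most $e^{-t^2/2}$:

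$$\|\Gamma Q^{1/2}\|\le\sqrt m+\sqrt{\operatorname{tr}Q}+t,\qquad\min_{u\in V,\ \|u\|=1}\|\Gamma u\|\ge\sqrt m-\sqrt r-t .$$

Take $t=\sqrt m/4$, and apply the second estimate to every subspace $Q^{1/2}(\mathcal X_j+\mathcal X_k)$. These have dimension at most $2d\le m/16$. The total failure probability is at most $K^2e^{-m/32}\le e^{-2}$.

When all the estimates hold, every $v\in\mathcal X_j+\mathcal X_k$ satisfies

$$\tfrac12\sqrt m\,\|Q^{1/2}v\|\le\|Av\|\le\|A\|\,\|\Pi_Av\|\le\tfrac94\sqrt m\,\|\Pi_Av\| .$$

Thus $v^\top\Pi_Av\ge v^\top Qv/21$, and so $D^{\Pi_A}_{jk}\ge D^Q_{jk}/21$. Let $\tau$ be the medians of $\nu$. Theorem 1 and (5) give

$$P_e(\Pi_A)\le8^d84^{d/2}\,\Psi_{84}(\Pi_A,\tau)\le8^d84^{d/2}\,\Phi(\xi).$$

Combine this with (12) and $24\sqrt{84}<220$. The success probability is at least $0.9-e^{-2}>3/4$. The running time follows from Lemma 3 and the sizes of $p$, $J$ and $N$. ∎

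## Appendix D: Proof of Hardness

For densities $f_1,f_2$, let $C_t=-\ln\int f_1^{1-t}f_2^t$, and let $C=\max_{0\le t\le1}C_t$ be the Chernoff information. Put

$$h(t)=\tfrac12[\ln(1+t)-t\ln2],\qquad h^\star=\max_{0\le t\le1}h(t).$$

The lower bound in the following lemma uses the tilting method of [21].

**Lemma 4.** *Let $f_1=\mathcal N(0,I+X)$ and $f_2=\mathcal N(0,I+Y)$, where $0\preceq X,Y\preceq I$ and $\operatorname{rank}(X-Y)\le3r$. Then*

$$C_t\le h(t)\operatorname{tr}X+h(1-t)\operatorname{tr}Y, \tag{13}$$

*with equality if one of $X,Y$ is a projector and the other is zero. The Bayes error for equal priors lies between $\frac12e^{-C-2\sqrt r}$ and $\frac12e^{-C}$.*

*Proof.* Gaussian integration gives

$$2C_t=\ln\det(I+tX+(1-t)Y)-t\ln\det(I+X)-(1-t)\ln\det(I+Y).$$

The equality case is immediate. In general, the first determinant is at most $\det(I+tX)\det(I+(1-t)Y)$. The function $x\mapsto\ln(1+tx)-t\ln(1+x)$ vanishes at zero and has second derivative

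$$\frac{t(1-t)(1-tx^2)}{(1+x)^2(1+tx)^2}\ge0\qquad\text{on }[0,1].$$

It is therefore at most $2h(t)x$ there. Summing over the eigenvalues of $X$, and similarly for $Y$, proves (13).

The upper bound on the error is Chernoff's bound. For the lower bound, assume $f_1\ne f_2$ and let $t\in(0,1)$ maximize $C_t$. Under the density $e^Cf_1^{1-t}f_2^t$, the variable $L=\ln(f_2/f_1)$ has mean zero. This density is centered Gaussian with covariance at most $2I$.

Up to a constant, $L=\frac12y^\top[(I+X)^{-1}-(I+Y)^{-1}]y$. The matrix in brackets has norm at most $1/2$ and rank at most $3r$, so $\operatorname{Var}L\le3r/2$. By Jensen's inequality,

$$\int\min(f_1,f_2)\ge e^{-C}\,\mathbb Ee^{-|L|}\ge e^{-C-2\sqrt r}.\qquad∎$$

The function $h$ is strictly concave, and its maximum is at $1/\ln2-1\ne1/2$. Hence $\kappa:=2(1-h(1/2)/h^\star)$ is positive. Since $h(t)+h(1-t)\le2h(1/2)$, all $a,b\ge0$ satisfy

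$$ah(t)+bh(1-t)\le h^\star\,[a+b-\kappa\min(a,b)]. \tag{14}$$

Dividing features between two classes is thus strictly worse than giving them all to one class. This is what forces a Boolean choice in the reduction.

**Proof of Theorem 4.** We use the following consequence of the PCP theorem [22]. Consider formulas in which every clause has three distinct variables and every variable occurs in five clauses. For some absolute $\epsilon_0\in(0,1)$, it is NP-hard to distinguish satisfiable formulas from those in which every assignment violates at least a fraction $\epsilon_0$ of the clauses.

Let the formula have $N$ variables, and hence $5N/3$ clauses. By taking disjoint copies we may assume that $N$ is large.

*1) The instance.* Set $r=\lfloor(d-1)/3\rfloor$. The ambient space is the orthogonal sum of a plane $\mathbb R^2$ and one copy of $\mathbb R^r$ for each of the $2N$ literals. Let $E_l$ project onto the block of literal $l$.

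Create $M=8N/3$ pairs of classes, one pair for each variable and each clause. Pair $g\in\{1,\dots,M\}$ has covariances

$$I+v_gv_g^\top+X_g\qquad\text{and}\qquad I+v_gv_g^\top+Y_g,$$

where $v_g=8M^22^r\,(1,g)^\top$ lies in the plane. For a variable $x$, take $(X_g,Y_g)=(E_x,E_{\bar x})$. For a clause $l_1\vee l_2\vee l_3$, take $(X_g,Y_g)=(E_{l_1}+E_{l_2}+E_{l_3},\,0)$.

The $K=2M$ classes are equiprobable and have signal rank at most $3r+1\le d$. Set $m=Nr+2$, which exceeds $64(d+\ln K)$ for large $N$.

*2) Satisfiable formulas.* Keep the plane and the blocks of the true literals. First estimate $g$ by the nearest of the lines $\mathbb Rv_g$. Any two of these lines make an angle of at least $1/(2M^2)$. If the planar observation is $av_g+z'$, with $a$ and $z'$ standard normal, a mistake requires $\|z'\|\ge2^r|a|$. This has probability at most $\sqrt{2/\pi}\,2^{-r}\,\mathbb E\|z'\|=2^{-r}$.

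Then decide within the pair using the retained blocks. By the equality case of Lemma 4, each pair has $C\ge rh^\star$. As $h^\star<\ln2$,

$$P_m^\star\le2^{-r}+\tfrac12e^{-rh^\star}\le\varepsilon_d:=2e^{-rh^\star}.$$

*3) Formulas far from satisfiable.* Let the columns of $W$ be an orthonormal basis of any feature space of dimension at most $m$. Put $p_l=\operatorname{tr}(W^\top E_lW)/r$, so that $\sum_lp_l\le N+2$.

Reveal to the classifier both $g$ and the signal coefficient along $v_g$. This cannot increase the error. What remains is the binary problem of Lemma 4 with matrices $W^\top X_gW$ and $W^\top Y_gW$.

Set $\delta=\epsilon_0/(6+60/\kappa)<1/4$, and assume $N\ge2/\delta$. Call a pair *weak* if its Chernoff information is below $(1-\delta)rh^\star$. We claim that at least $\delta N$ pairs are weak.

Suppose not. By (13) and (14), each variable whose pair is not weak satisfies

$$p_x+p_{\bar x}\ge1-\delta+\kappa\min(p_x,p_{\bar x}).$$

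Summing over these variables gives

$$\kappa\sum_x\min(p_x,p_{\bar x})\le N+2-(1-\delta)^2N\le3\delta N .$$

Call a variable *exceptional* if its pair is weak or $\min(p_x,p_{\bar x})\ge1/4$. There are at most $(1+12/\kappa)\delta N$ exceptional variables.

Assign each variable so that its literal with larger $p_l$ is true. By (13), a clause whose pair is not weak has $p_{l_1}+p_{l_2}+p_{l_3}\ge1-\delta$, and so contains a literal with $p_l\ge1/4$. That literal is true unless its variable is exceptional. The number of violated clauses is therefore at most

$$\delta N+5(1+12/\kappa)\delta N=\epsilon_0N<\epsilon_0\cdot\tfrac{5N}3 .$$

This contradiction proves the claim.

Weak pairs thus carry prior probability at least $3\delta/8$. Lemma 4 gives

$$P_m^\star\ge\tfrac{3\delta}{16}\,e^{-(1-\delta)rh^\star-2\sqrt r}=\tfrac{3\delta}{32}\,e^{\delta h^\star r-2\sqrt r}\,\varepsilon_d .$$

Since $r\ge(d-3)/3$, this is at least $c^d\varepsilon_d$ for $c=e^{\delta h^\star/4}$ and all sufficiently large $d$. ∎
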